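\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE \bf An Elementary Regret Analysis of Multi-Agent\\ Stage-wise Conservative Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learners that share a decision, such as which product to recommend, may have to explore without ever falling far below an incumbent policy. Afsharrad, Moradipari, and Lall modeled this as a conservative linear bandit on a network, proposed the algorithm MA-SCLUCB, and bounded its regret with high probability. We give a short, self-contained proof of their bound, with the same constants, for every dimension and every regularization parameter. The proof needs no matrix concentration: conservative episodes are counted using the convexity of one scalar function. The network enters only through a summable sequence of errors in the averaging weights. We state three hypotheses that the original proof uses without listing them, and weaken one of them so that unbounded sub-Gaussian noise is covered.
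\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner repeatedly chooses a vector and receives a noisy linear function of it as reward. The stage-wise conservative version adds a baseline policy, and every action must earn in expectation a prescribed fraction of the baseline reward. Afsharrad, Moradipari, and Lall \cite{source} posed this problem for $N$ agents who have different reward parameters, talk only to their neighbors, and are judged on the average parameter. Their main result \cite[Theorem~2]{source} is an explicit regret bound for MA-SCLUCB, which includes a bound on the number of episodes spent near the baseline.

Their proof rests on four imported results: a consensus estimate, a least squares confidence bound, the elliptical potential lemma, and a count of conservative actions from \cite{stage}. The count is the deepest of these. It uses the matrix Azuma inequality, whose proof in \cite{tropp} goes through symmetrization and Lieb's concavity theorem. We know of no other proof of the regret bound.

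We prove the same bound directly, with two simplifications. First, the fluctuation of the Gram matrix can be treated as an ordinary Euclidean vector. A convex function lies below its chord, and this one fact replaces the matrix theory and gives exactly the constants of \cite{source}. Second, the algorithm acts on a confidence set only after the Gram matrix passes an eigenvalue test, so we examine no other times. At those times the consensus errors fit into slack already present in the confidence radius. The remaining steps are standard, and we prove them too.

\subsection{Previous work}

\textbf{Linear Stochastic Bandits.}
We control the noise by the Gaussian mixture argument of \cite{pena,abbasi}, and sum the regret of optimistic actions by the determinant argument of \cite{dani,abbasi}. Bounding a least squares bias by the $\ell_2$ norm of the individual errors is familiar from misspecified linear models; see, for example, \cite{zanette}.

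\textbf{Conservativeness.}
Khezeli and Bitar \cite{khezeli} introduced randomly perturbed baseline actions and analyzed them with the matrix Azuma inequality. Moradipari, Thrampoulidis, and Alizadeh \cite{stage} obtained the logarithmic count that \cite{source} adapts. From these works we keep the drift-plus-martingale decomposition of the Gram matrix, the argument that the eigenvalue test makes the optimal action feasible, and the split of the regret by type of action.

\textbf{Multi-agent Stochastic Bandits.}
Mart\'inez-Rubio, Kanade, and Rebeschini \cite{martinez} used Chebyshev consensus in bandits and viewed its output as an average with nearly uniform weights. Our Lemma~\ref{lem:consensus} is a form of their estimate. The model with an averaged parameter appears in \cite{collab} and, with cost constraints, in \cite{coop}.

\textbf{Vector Martingales.}
The tail bound \eqref{eq:tail} below is a case of a theorem of Pinelis \cite[Theorem~3.5]{pinelis}, and the hyperbolic cosine potential is his. Saux and Maillard \cite{saux} have already bounded a smallest eigenvalue through the Frobenius norm of a martingale, in risk-aware bandits. We claim neither device as new. Our contribution is the resulting complete and elementary proof of the theorem of \cite{source}.

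\section{Preliminaries}

\textbf{Notations.} We write $\|x\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, $e_i$ for a coordinate vector, and $\one$ for the all-ones vector. Matrices carry the semidefinite order $\preceq$ and the Frobenius norm $\|\cdot\|_F$, whose inner product is $\langle\cdot,\cdot\rangle$. The Chebyshev polynomial $C_q$ satisfies $C_q(\cos\phi)=\cos q\phi$ and $C_q(\cosh\phi)=\cosh q\phi$. We use $e^\phi/2\le\cosh\phi\le e^{\phi^2/2}$ freely.

\begin{definition}[Sub-Gaussian Variable]
A centered variable $X$ is $R$-sub-Gaussian if $\E e^{\tau X}\le e^{\tau^2R^2/2}$ for every real $\tau$.
\end{definition}

The only martingale result we quote is Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/p$ with probability at most $p$.

\section{Problem Formulation}

\subsection{Network and Local Bandit Problems}

The model is that of \cite{source}. There are $N$ agents on a connected undirected graph with doubly stochastic weight matrix $W$. Its second largest eigenvalue magnitude is $\mu=|\lambda_2|\in(0,1)$. In each round $t\le T$ all agents play a common action $x_t\in\calX\subset\reals^d$, and agent $i$ receives $r_t^i=x_t^\top\theta_*^i+\eta_t^i$.

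\subsection{Global Objective and Conservative Constraints}

Let $\theta_*=\frac1N\sum_i\theta_*^i$, and let $x^*$ maximize $x^\top\theta_*$ over $\calX$. The regret is
\[
\mathcal R(T)=\sum_{t=1}^T(x^*-x_t)^\top\theta_*.
\]
Before acting, the agents learn a baseline action $x_{b,t}\in\calX$ and its value $r_{b,t}=x_{b,t}^\top\theta_*$. For a given $\alpha\in(0,1)$, safety means $x_t^\top\theta_*\ge(1-\alpha)r_{b,t}$.

\subsection{Assumptions}

\begin{assumption}[Noise]
Given the past and $x_t$, each $\eta_t^i$ is centered and $R$-sub-Gaussian.
\end{assumption}

\begin{assumption}[Parameters]
$\|\theta_*^i\|\le S$ for every $i$.
\end{assumption}

\begin{assumption}[Actions]
$\calX$ is convex and compact, and each $x\in\calX$ has $\|x\|\le L$ and $x^\top\theta_*\in[0,1]$.
\end{assumption}

\begin{assumption}[Baseline]
In every round, $0<r_l\le r_{b,t}\le r_h$ and $0\le\kappa_l\le x^{*\top}\theta_*-r_{b,t}\le\kappa_h$.
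\end{assumption}

These four are listed in \cite{source}. The proof there also uses the following.

\begin{assumption}[Implicit Hypotheses]\label{ass:implicit}
(a) $W$ is symmetric. (b) Given the past and $x_t$, the noises $\eta_t^1,\dots,\eta_t^N$ are independent. (c) $|x_t^\top\theta_*^i|\le N$ for all $t$ and $i$.
\end{assumption}

In \cite{source}, part (a) turns eigenvalue bounds into an operator norm bound; it is explicit in the earlier paper \cite{coop}. Part (b) makes the averaged noise $R/\sqrt N$-sub-Gaussian. Part (c) is weaker than the bound $|r_t^i|\le1$ on realized rewards that is used to prove \cite[Lemma~1]{source}. It is automatic when $N\ge LS$, and we will not need it when the regularizer satisfies $\lambda\ge L^2$. Section~\ref{sec:examples} shows that the theorem becomes false if either (b) or (c) is simply deleted.

\section{Algorithm Description}

We recall MA-SCLUCB, run with parameters $\lambda>0$ and $\delta\in(0,1)$.

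\subsection{Episode Structure and Communication}

Episode $s$ starts in round $t_s$ and plays one action $u_s=x_{t_s}$ for $1+q(s)$ rounds, where
\[
q(s)=\left\lceil\frac{\log(2Ns)}{\sqrt{2\log(1/\mu)}}\right\rceil .
\]
Let $M$ be the number of episodes, including a last one that the horizon may cut short. It is deterministic. During the $q(s)$ extra rounds, the agents run the Chebyshev recursion on the reward vector $r_{t_s}=(r^j_{t_s})_j$. Agent $i$ ends with\footnote{The pseudocode in \cite{source} halves both the initial value and its normalizer, so that, read literally, its first iterate is $Wr_{t_s}/2$. We use the intended average-preserving recursion, as the analysis there does.}
\[
y_s^i=e_i^\top P_sr_{t_s},\qquad P_s=\frac{C_{q(s)}(W/\mu)}{C_{q(s)}(1/\mu)}.
\]

\subsection{Estimation}

Agent $i$ computes
\begin{gather*}
\Sigma_s=\lambda I+\sum_{k\le s}u_ku_k^\top,\qquad
\hat\theta_s^i=\Sigma_s^{-1}\sum_{k\le s}y_k^iu_k,\\
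\calE_s^i=\{v:\|v-\hat\theta_s^i\|_{\Sigma_s}\le\beta_s\}.
\end{gather*}
The radius, at the confidence level $\delta/(2N)$ prescribed in \cite{source}, is $\beta_s=b_s+c$ with
\[
b_s^2=\frac{R^2d}{N}\log\frac{1+sL^2/\lambda}{\delta/(2N)},\qquad
c=\sqrt\lambda S+\frac{L}{\sqrt\lambda}.
\]

\subsection{Action Selection}

Set
\[
g=\kappa_l+\alpha r_l,\quad K_s=\Big(\frac{2L\beta_s}{g}\Big)^2,\quad \rho=\frac{\alpha r_l}{S+r_h}.
\]
The estimated safe set $\calX_s^i$ consists of the $x\in\calX$ with $x^\top v\ge(1-\alpha)r_{b,t}$ for all $v\in\calE_s^i$, where $t$ is the current round.

A uniformly random agent $i$ chooses $u_s$. If $\Sigma_{s-1}\succeq K_{s-1}I$ and $\calX_{s-1}^i\ne\emptyset$, it takes a pair $(u_s,\bar\theta_s)$ maximizing $x^\top v$ over $\calX_{s-1}^i\times\calE_{s-1}^i$. This is a \emph{UCB episode}. Otherwise the episode is \emph{conservative}, and
\[
u_s=(1-\rho)x_{b,t_s}+\rho\zeta
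\]
with a fresh uniformly random unit vector $\zeta$. Its covariance is $\sigma_\zeta^2I$, where $\sigma_\zeta^2=1/d$. As the model requires of all played actions, these actions are taken to lie in $\calX$. We write $N_M^c$ for the number of conservative episodes.

\section{Regret Analysis}

We show that passing the eigenvalue test forces a UCB episode with a valid confidence set, and that a fixed number of conservative episodes suffices to pass the test up to the horizon.

\subsection{Main Results}

\begin{lemma}[Consensus Weights]\label{lem:consensus}
Fix an agent $i$. There are deterministic vectors $w_s\perp\one$ with $y_s^i=(\one/N+w_s)^\top r_{t_s}$, and the numbers $\epsilon_s=N\|w_s\|^2$ satisfy
\[
\sum_{s\ge1}\epsilon_s\le\min\Big\{1,\frac{5}{3N}\Big\}.
\]
\end{lemma}

\begin{theorem}[Confidence After the Eigenvalue Test]\label{thm:conf}
Let $d\ge2$. With probability at least $1-\delta/2$, for every agent $i$ and every $s<M$ with $\Sigma_s\succeq K_sI$, we have $\theta_*\in\calE_s^i$ and $x^*\in\calX_s^i$.
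\end{theorem}

For the count, put $a=\rho^2/d$, $\ell=\log(2d/\delta)$, $h_1=2\rho(1-\rho)L+2\rho^2$, and
\[
A=\sqrt{K_M/a},\quad B=h_1\sqrt{2\ell}/a,\quad n=\lfloor(A+B)^2\rfloor .
\]

\begin{lemma}[Growth of the Gram Matrix]\label{lem:growth}
Let $d\ge2$. With probability at least $1-\delta/2$, we have $\Sigma_s\succeq K_MI$ whenever at least $n$ of the first $s$ episodes are conservative.
\end{lemma}

\begin{theorem}[Regret of MA-SCLUCB; Theorem 2 of \cite{source}]\label{thm:regret}
Under Assumptions 1--5, for all $d\ge1$, $\lambda>0$, and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
\mathcal R(T)\le(1+q(M))\Big[&2\beta_M\sqrt{2dM\log\big(1+\tfrac{ML^2}{\lambda d}\big)}\nonumber\\
&+N_M^c\big(\kappa_h+\rho(r_h+S)\big)\Big]\label{eq:regret}
\end{align}
and $N_M^c\le(A+B)^2$, that is,
\begin{equation}\label{eq:count}
N_M^c\le\Big(\frac{2L\beta_M}{\rho\sigma_\zeta g}\Big)^2+\frac{2h_1^2\ell}{\rho^4\sigma_\zeta^4}+\frac{2Lh_1\beta_M\sqrt{8\ell}}{\rho^3\sigma_\zeta^3g}.
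\end{equation}
\end{theorem}

\textbf{Orders of Magnitude.}
Both bounds agree term by term with those of \cite{source}. The count is $O(\log T)$, and since $M\le T$ the first term of \eqref{eq:regret} is
\[
\tilde O\bigg(\Big(\frac{Rd}{\sqrt N}+c\sqrt d\Big)\sqrt T\,\Big(1+\frac{\log(NT)}{\sqrt{\log(1/\mu)}}\Big)\bigg).
\]
The rate $d\sqrt{T/N}$ quoted in \cite{source} omits $c$, which does not shrink with $N$. It follows from \eqref{eq:regret} once $b_M\ge c$, hence for all large $T$ in any fixed instance with $R>0$.

\subsection{Proofs}

Since $g\le x^{*\top}\theta_*\le\min\{1,LS\}$, we have
\begin{equation}\label{eq:basic}
g^2\le LS,\qquad c^2\ge\lambda S^2+2LS,\qquad K_s\ge L^2.
\end{equation}
The second inequality comes from expanding $c^2$, and the third from $g\le c\le\beta_s$.

\medskip
\textbf{Proof of Lemma~\ref{lem:consensus}.}
Let $\phi=\sqrt{2\log(1/\mu)}$. Then $\cosh\phi\le1/\mu$, so $C_{q(s)}(1/\mu)\ge\cosh(q(s)\phi)\ge Ns$. As $|C_q|\le1$ on $[-1,1]$, the symmetric matrix $P_s$ fixes $\one$ and has norm at most $1/(Ns)$ on $\one^\perp$. Take $w_s=P_s(e_i-\one/N)$. Then $\epsilon_s\le(N-1)/(Ns)^2$, and $\sum_s s^{-2}<5/3$. \hfill$\square$

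\medskip
\textbf{Proof of Theorem~\ref{thm:conf}.}
Fix $i$. Lemma~\ref{lem:consensus} gives $y_k^i=u_k^\top\theta_*+\gamma_k+\xi_k$, where
\[
\gamma_k=\sum_jw_{k,j}\,u_k^\top\theta_*^j,\qquad
\xi_k=\sum_j\Big(\frac1N+w_{k,j}\Big)\eta_{t_k}^j.
\]
Each $|u_k^\top\theta_*^j|$ is at most $\min\{N,LS\}$, so $\gamma_k^2\le\epsilon_kNLS$ by Cauchy--Schwarz. With $z=LS/3$, Lemma~\ref{lem:consensus} and \eqref{eq:basic} give\footnote{This is the only use of Assumption~\ref{ass:implicit}(c). Since $w_k\perp\one$, we may replace $\theta_*^j$ by $\theta_*^j-\theta_*$ in $\gamma_k$, which gives $\gamma_k^2\le\epsilon_kL^2(S^2-\|\theta_*\|^2)$. If $\lambda\ge L^2$, the left side of \eqref{eq:bias} is therefore at most $\lambda S^2$ without that assumption.}
\begin{equation}\label{eq:bias}
\lambda\|\theta_*\|^2+\sum_k\gamma_k^2\le c^2-z.
\end{equation}

\emph{Noise.}
Let $\nu=R/\sqrt N$. By independence and $w_k\perp\one$, the variable $\xi_k$ is conditionally $\nu\sqrt{1+\epsilon_k}$-sub-Gaussian. Put
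\[
Z_s=\sum_{k\le s}\xi_ku_k,\qquad V_s=\Sigma_s+\sum_{k\le s}\epsilon_ku_ku_k^\top .
\]
For each $v\in\reals^d$, the process $\exp(v^\top Z_s/\nu-\|v\|_{V_s}^2/2)$ is a supermartingale. So is its integral against $(\lambda/2\pi)^{d/2}dv$,
\[
\det(V_s/\lambda)^{-1/2}\exp\big(\|Z_s\|_{V_s^{-1}}^2/(2\nu^2)\big),
\]
which starts at $1$. Apply Ville's inequality, and bound the determinant by AM--GM using $\operatorname{tr}V_s\le\lambda d+2sL^2$. With probability at least $1-\delta/(2N)$, for all $s$,
\begin{equation}\label{eq:noise}
\|Z_s\|_{V_s^{-1}}^2\le\nu^2\Big[d\log\big(1+\tfrac{2sL^2}{\lambda d}\big)+2\log\tfrac{2N}{\delta}\Big]\le b_s^2 .
\end{equation}
The last step uses $d\ge2$. (If $R=0$, then $Z_s=0$ and \eqref{eq:noise} is trivial.) By a union bound, \eqref{eq:noise} holds for all agents with probability at least $1-\delta/2$.

\emph{Confidence.}
Suppose $\Sigma_s\succeq K_sI$. Since $\sum_k\epsilon_k\le1$ and $g^2/4\le z$,
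\[
V_s\preceq\Sigma_s+L^2I\preceq(1+z/\beta_s^2)\Sigma_s .
\]
The error $f=\hat\theta_s^i-\theta_*$ solves $\Sigma_sf=Z_s+\sum_{k\le s}\gamma_ku_k-\lambda\theta_*$. Take the inner product with $f$ and recall that $\|f\|_{\Sigma_s}^2=\lambda\|f\|^2+\sum_{k\le s}(u_k^\top f)^2$. By Cauchy--Schwarz, \eqref{eq:bias}, and \eqref{eq:noise},
\[
\|f\|_{\Sigma_s}^2\le b_s\|f\|_{V_s}+\sqrt{c^2-z}\,\|f\|_{\Sigma_s}.
\]
Hence $\theta_*\in\calE_s^i$, because
\begin{align*}
\|f\|_{\Sigma_s}&\le b_s\sqrt{1+z/\beta_s^2}+\sqrt{c^2-z}\\
&\le b_s+\frac{z}{2\beta_s}+c-\frac{z}{2c}\le\beta_s .
\end{align*}

\emph{Safe-set inclusion.}
Every $v\in\calE_s^i$ now satisfies $x^{*\top}(\theta_*-v)\le2\beta_sL/\sqrt{K_s}=g$. Thus $x^{*\top}v\ge r_{b,t}+\kappa_l-g\ge(1-\alpha)r_{b,t}$ for all $t$, and $x^*\in\calX_s^i$. \hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:growth}.}
\emph{A chord inequality.}
Let $Y_j=D_1+\dots+D_j$ be a martingale in a Euclidean space, with $Y_0=0$ and $\|D_j\|\le h$. Condition on the past and put $y=\|Y_{j-1}\|$. Then
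\[
\|Y_j\|^2\le y^2+h^2+2\langle Y_{j-1},D_j\rangle .
\]
The right side lies in $[(y-h)^2,(y+h)^2]$, and its mean is the midpoint. For $\tau>0$, the function $x\mapsto\cosh(\tau\sqrt x)$ has nonnegative Taylor coefficients, so it is increasing and convex on $[0,\infty)$. Bounding it by its chord gives
\begin{align*}
&\E\big[\cosh(\tau\|Y_j\|)\mid\text{past}\big]\\
&\qquad\le\tfrac12\cosh(\tau(y-h))+\tfrac12\cosh(\tau(y+h))\\
&\qquad=\cosh(\tau y)\cosh(\tau h).
\end{align*}
So $\E\cosh(\tau\|Y_n\|)\le e^{n\tau^2h^2/2}$. For $x>0$, Markov's inequality with $\tau=x/(nh^2)$ yields
\begin{equation}\label{eq:tail}
\Prob(\|Y_n\|\ge x)\le2e^{-x^2/(2nh^2)} .
\end{equation}

\emph{Application.}
Draw independent directions $\zeta_1,\zeta_2,\dots$ in advance, and write the $j$th conservative action as $v_j+\rho\zeta_j$. Set $v_j=0$ if there is no such action. Then $\|v_j\|\le(1-\rho)L$, and $v_j$ is determined before $\zeta_j$ is revealed. Dropping $v_jv_j^\top$ gives
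\begin{gather}
(v_j+\rho\zeta_j)(v_j+\rho\zeta_j)^\top\succeq aI+D_j,\label{eq:drift}\\
D_j=\rho(v_j\zeta_j^\top+\zeta_jv_j^\top)+\rho^2(\zeta_j\zeta_j^\top-I/d).\nonumber
\end{gather}
The $D_j$ are martingale differences with $\|D_j\|_F\le h_1$. By \eqref{eq:tail}, $\|Y_n\|_F\le aB\sqrt n$ except with probability at most $2e^{-\ell}\le\delta/2$. After $n$ conservative episodes $\Sigma_s\succeq anI+Y_n$, so
\begin{align*}
\lambda_{\min}(\Sigma_s)/a&\ge n-B\sqrt n\\
&\ge(A+B)^2-1-B(A+B)\\
&=A^2+AB-1.
\end{align*}
Here $A\ge1$, since $\rho\le r_l/S\le L\le\sqrt{K_M}$, and $B\ge1$, since $h_1\ge a$ and $2\ell\ge1$. Hence $\lambda_{\min}(\Sigma_s)\ge aA^2=K_M$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:regret}.}
First let $d\ge2$, and work on the events of Theorem~\ref{thm:conf} and Lemma~\ref{lem:growth}. Put $\Delta_s=(x^*-u_s)^\top\theta_*\ge0$. Since $q$ is nondecreasing, $\mathcal R(T)\le(1+q(M))\sum_{s\le M}\Delta_s$.

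\emph{Conservative episodes.}
Once $n$ of them have occurred, $\Sigma_s\succeq K_MI\succeq K_sI$ and every safe set contains $x^*$. No further one can occur, which proves \eqref{eq:count}. Each has
\begin{align*}
\Delta_s&=x^{*\top}\theta_*-r_{b,t_s}+\rho(r_{b,t_s}-\zeta^\top\theta_*)\\
&\le\kappa_h+\rho(r_h+S).
\end{align*}

\emph{UCB episodes.}
Let $\omega_s=\|u_s\|_{\Sigma_{s-1}^{-1}}^2$, so that $1+\omega_s=\det\Sigma_s/\det\Sigma_{s-1}$. In a UCB episode the pair $(x^*,\theta_*)$ is feasible, hence
\[
\Delta_s\le u_s^\top(\bar\theta_s-\theta_*)\le2\beta_M\sqrt{\omega_s}.
\]
Also $\omega_s\le L^2/K_{s-1}\le1$, so $\omega_s\le2\log(1+\omega_s)$. Telescoping over all episodes and using AM--GM,
\[
\sum_{\text{UCB }s}\omega_s\le2\log\det(\Sigma_M/\lambda)\le2d\log\Big(1+\frac{ML^2}{\lambda d}\Big).
\]
Cauchy--Schwarz now gives \eqref{eq:regret}.

\emph{Dimension one.}
By symmetry assume $\theta_*>0$, so that $\calX\subset[0,L]$. A nonempty safe set forces $\calE_s^i\subset(0,\infty)$. Every UCB episode therefore plays $\max\calX=x^*$, and \eqref{eq:regret} holds surely.

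For the count, two factors of $2$ cancel. First, \eqref{eq:noise} holds with $2b_s^2$ on the right, so the confidence step gives $\|f\|_{\Sigma_s}\le\sqrt2\beta_s$. As $1+\sqrt2\le2\sqrt2$, safe-set inclusion follows whenever $\Sigma_s\ge2K_M$. Second, both possible conservative actions $v_j\pm\rho$ are nonnegative, so
\[
\tfrac12(v_j+\rho\zeta_j)^2\ge a+\rho^2\zeta_j .
\]
Use this in place of \eqref{eq:drift}, with $D_j=\rho^2\zeta_j$ and $h=h_1/2$. The proof of Lemma~\ref{lem:growth} then gives $\Sigma_s/2\ge K_M$ after $n$ conservative episodes, except with probability at most $2e^{-4\ell}\le\delta/2$. So \eqref{eq:count} follows as before. \hfill$\square$

\section{Examples}\label{sec:examples}

The proof is complete. The two examples below only explain why Assumption~\ref{ass:implicit} has to be stated. Each satisfies all the hypotheses but one.

\subsection{Dependent Noise}

Take $d=1$, $\calX=[0,1]$, $\theta_*^i=L=S=\lambda=1$, and $\delta=1/4$. Let $\alpha$, the baseline action, and the four baseline constants all equal $1/2$. Then $u_1\ge1/4$. In round $1$ give all agents the same noise $\pm R$, with a fair sign and $R=N^{1/4}$, and let later noise vanish. Choose $T$ so that $M=\lfloor R/4\rfloor$.

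If the sign is negative, then $\hat\theta_s^i\le0$ for all $s<M$, so all safe sets are empty and $N_M^c=M$. As $N\to\infty$, the right side of \eqref{eq:count} stays bounded. Thus (b) cannot be deleted.

\subsection{Large Local Means}

Take $d=N=L=2$, $R=0$, $\calX=[0,1]^2$, and $\theta_*=(\frac12,\frac12)$. For a large integer $m$, let $\theta_*^1=\theta_*-me_1$, $\theta_*^2=\theta_*+me_1$, $S=2m$, and $\lambda=1/m$. Set $\alpha=r_h=\frac12$, $r_l=\frac14$, $\kappa_l=0$, and $\kappa_h=1$. Then $K_s=K:=2^{14}m$ and $\rho=\Theta(1/m)$. The baseline is $(\frac12,2\rho)$ for $8K$ episodes and $(2\rho,\frac12)$ afterwards.

Let $W$ have eigenvalues $1$ and $\mu$. Then $y_s^1=u_s^\top(\theta_*-p_sme_1)$, where $p_s=1/C_{q(s)}(1/\mu)\le1/(2s)$. As $\mu\uparrow1$ we have $p_s\to1/\cosh(\log4s)$, so we can fix $\mu$ with $p_s\ge1/(3s)$ for $s\le8K$.

Conservative actions are within $O(1/m)$ of $e_1/2$ in the first phase and of $e_2/2$ in the second. The eigenvalue test is therefore first passed at $s=12K+O(1)$, when
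\begin{align*}
\Sigma_s&=\operatorname{diag}(2K,K)+O(1),\\
\Sigma_s(\hat\theta_s^1-\theta_*)&=-\lambda\theta_*-m\sum_{k\le s}p_ku_{k,1}u_k\\
&=\big(-\Theta(m\log m),\,O(\log m)\big).
\end{align*}
So $\hat\theta_s^1=(-\Theta(\log m),\frac12+o(1))$. Every $v\in\calE_s^1$ is within $\beta_s/\sqrt K=1/32$ of this point, and thus has $v_1<0$ and $v_2>\frac14$. If selected, agent $1$ plays $e_2$ and loses $\frac12$ per round. This only increases the second diagonal entry of $\Sigma_s$ and leaves $\Sigma_s(\hat\theta_s^1-\theta_*)$ unchanged, so the same estimates for $\hat\theta_s^1$ persist.

With probability $2^{-M}$ agent $1$ is always selected. The regret is then linear in $T$, while the right side of \eqref{eq:regret} is $o(T)$ and independent of $\delta$. Taking $T$ large and $\delta<2^{-M}$ shows that (c) cannot be deleted.

\section{Conclusion}

We reproved the regret bound of Afsharrad, Moradipari, and Lall for MA-SCLUCB with its original constants. A chord inequality counts the conservative episodes in place of matrix concentration. Restricting attention to episodes that pass the eigenvalue test lets the original confidence radius absorb the consensus error, even for unbounded noise. The count uses only the norm, mean, and covariance of the exploration direction, so it may also shorten the analysis of other algorithms that explore by perturbing a baseline.

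\end{document}
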